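\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Dc}{\mathcal D}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vh}{\mathbf h}
\newcommand{\vw}{\mathbf w}
\newcommand{\vf}{\mathbf f}
\newcommand{\vm}{\mathbf m}
\newcommand{\vv}{\mathbf v}
\newcommand{\vT}{\mathbf T}
\newcommand{\vG}{\mathbf G}
\newcommand{\vS}{\mathbf S}
\newcommand{\id}{\mathbf I}
\newcommand{\vSig}{\boldsymbol\Sigma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
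\title{Blind Deconvolution near the Noncoherent Capacity via Balanced Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packet of $N$ samples is convolved with an unknown channel and observed in noise. The known stability bound for blind deconvolution from prescribed autocorrelations and separated zeros deteriorates exponentially with the dimension. We determine how much information can be recovered with the best signal design. For Rayleigh channels of any length and any non-increasing power delay profile, and at every signal-to-noise ratio, we give the noncoherent capacity in closed form, up to one symbol and an absolute constant number of bits per symbol. The first $N$ taps contribute their full energy, and each later tap contributes at most logarithmically. This rate is attained within one packet, without pilots and in polynomial time, by placing the zeros of the packet in a balanced pattern near the unit circle. The converse rests on a cancellation of Vandermonde determinants. For deterministic channels and noise, the same packets give a guarantee whose constants do not depend on the dimension.
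\end{abstract}

\section{Introduction}

A short wireless or acoustic packet reaches its receiver over many paths, so that one observes its convolution with an unknown finite impulse response. If this response is as long as the packet, there is no room for the pilots that would identify it, and the receiver faces a blind deconvolution problem. Since a polynomial factors in many ways, some structure is needed. Several coprime channels provide it \cite{XLTK}. So does a random subspace code, if the block length exceeds the number of unknowns by logarithmic factors \cite{ARR}. A deterministic alternative is to supply the autocorrelations of both factors, in which case a semi-definite program recovers any coprime pair \cite{JH,WJPH}. Walk and Hassibi \cite{WH} proved that this program is stable over the reals. Their constant depends on the zero separation and on the outer coefficients, raised to powers that grow with the dimension. They suggested that zeros spread evenly around the unit circle could lead to provably stable signal designs, and that testing for zeros directly could be stable too. Modulation on zeros, with root-finding and zero-testing decoders, was developed in \cite{MOCZ}; see \cite{CB,HOZA} for recent variants.

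The benchmark for all such designs is the noncoherent capacity. For a single tap it is well understood \cite{MH,ZT}. With $L$ taps, training gives up $L$ symbols \cite{VHHK}, and if the convolution is made circular, a loss of $L$ degrees of freedom cannot be avoided \cite{LV}. Such schemes leave no degrees of freedom for $L\ge N$. For many weak taps, the rate of spread signals is quadratic in the tap energies \cite{TT,MG}, and for fading that changes unpredictably from sample to sample, capacity grows double-logarithmically \cite{LM}. We know of no estimate for the linear convolution channel that is uniform in the packet length, the channel length and the signal-to-noise ratio (SNR), and of no proof that modulation on zeros comes close to capacity.

We prove both. Theorem~\ref{thm:main} gives one formula for all of these parameters, together with efficient codes that attain it. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} constructs the codes and shows in Theorem~\ref{thm:det} that they also work for deterministic channels and noise, with no separation between the zeros of the packet and those of the channel.

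\subsection{Notation}

We write $[K]=\{0,\dots,K-1\}$. Vectors and matrices are bold, and $\|\cdot\|_F$ is the Frobenius norm. The $z$-transform of $\vx$ is $X(z)=\sum_jx_jz^j$, with positive powers, and similarly for other letters. Integrals without a domain are taken over $|\zeta|=1$ with respect to normalized arc length, and $\|X\|_\infty$ is the maximum on this circle. Logarithms are natural and $\KL$ is the Kullback--Leibler divergence. The letters $c,C$ denote positive \emph{absolute} constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

\section{Blind Deconvolution over an Unknown Multipath Channel}

Let $N=K+1\ge2$ and $L\ge1$. A packet $\vx\in\C^N$ produces the output
\begin{equation}
\vy=\vx*\vh+\vw=\vT_{\vx}\vh+\vw\in\C^{K+L},\qquad\text{that is,}\quad Y=XH+W,
\end{equation}
where the columns of the banded Toeplitz matrix $\vT_\vx$ are the shifts of $\vx$. The noise samples $w_t\sim\mathcal{CN}(0,1)$ and the taps $h_l\sim\mathcal{CN}(0,s_l)$ are independent of each other and of $\vx$. Neither side knows $\vh$. We normalize the packet energy to one, so that the SNR is part of the power delay profile, and we assume
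\[
s_0\ge s_1\ge\dots\ge s_{L-1}\ge0,\qquad s_l=0\ \text{ for } l\ge L .
\]
The \emph{noncoherent capacity} per packet is $\mathsf C=\sup I(\vx;\vy)$, taken over all inputs with $\E\|\vx\|^2\le1$. A \emph{code} of size $M$ consists of $M$ packets of norm at most one and a decoder that sees a single output $\vy$. Its error probability refers to a uniformly chosen packet.

Put $\kappa(s)=\min\{s,1\}\log(1+s)$ and
\begin{equation}\label{eq:V}
V=1+V_{\rm e}+V_{\rm t},\qquad V_{\rm e}=\frac1N\sum_{l<N}s_l,\qquad V_{\rm t}=\frac1N\sum_{l\ge N}\kappa(s_l).
\end{equation}
We call the taps $l<N$ \emph{early} and the others the \emph{tail}. Monotonicity gives
\begin{equation}\label{eq:tail}
1+s_l\le 1+V_{\rm e}\le V\qquad(l\ge N).
\end{equation}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $N\ge2$, $L\ge1$ and all non-increasing profiles,
\begin{equation}
(N-1)\log V-CN\ \le\ \mathsf C\ \le\ N\log V+CN .
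\end{equation}
Let $0<\epsilon\le1/2$. Every code with error probability at most $\epsilon$ satisfies $\log M\le N\log V+CN$. There is such a code with
\begin{equation}
\log M\ge(N-1)\log V-CN\log(1/\epsilon),
\end{equation}
whose encoder and decoder use a number of arithmetic operations polynomial in $N$, $L$ and $V$.
\end{thm}

\begin{remark}
Let $\bar V=1+\frac1N\sum_ls_l$. If the receiver knows $\vh$, the capacity is $N\log\bar V-O(N)$, by Jensen's inequality in one direction and Szeg\H o's inequality for Toeplitz determinants in the other. Apart from at most one symbol, not knowing the channel therefore costs $\log(\bar V/V)+O(1)$ nats per symbol. This cost is bounded at every SNR if the early taps hold a fixed fraction of the channel energy, even when $L>N$. In contrast, at most $2^{N-1}$ packets share a given autocorrelation, up to a global phase. A code with prescribed autocorrelation thus carries at most one bit per symbol.
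\end{remark}

\begin{remark}
For the flat profile $s_l=s$ with $\lambda=L/N\ge3$, formula \eqref{eq:V} has three regimes:
\[
V\asymp\begin{cases}1+\lambda s^2,&s\le1,\\ \lambda\log(1+s),&1\le s\le\lambda\log\lambda,\\ s,&s\ge\lambda\log\lambda.\end{cases}
\]
Hence the capacity per symbol passes through a double-logarithmic plateau before it resumes logarithmic growth. For the exponential profile $s_l=se^{-l/\tau}$ with $\tau\ge N$ and $L\to\infty$, one obtains $V\asymp1+s+(\tau/N)\log^2(1+s)$.
\end{remark}

\section{Stability Analysis of the Channel Output}\label{sec:upper}

Given $\vx$, the output is a centered Gaussian vector with density $p_\vx$ and covariance $\vSig_\vx=\id+\vT_\vx\vS\vT_\vx^*$, where $\vS=\diag(s_l)$. We compare $p_\vx$ with a mixture under a prior of Jeffreys type, as is done for fixed dimension in \cite{ClB}. All estimates have to be uniform in $N$, including those at packets with zeros near the unit circle.

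\subsection{Local Stability of the Output Distribution}

Let $\mathcal S=\{l\ge N:s_l>1\}$ be the set of strong tail taps. Define a function $\psi$ on $\C$ and a positive definite $N\times N$ matrix $\vG_\vx$ by
\[
\psi(u)=\sum_{l\in\mathcal S}\frac{s_l}{1+s_l|u|^2},\qquad
\vf^*\vG_\vx\vf=\int|F|^2\big(NV+\psi(X)\big).
\]
The packets that are hard to distinguish from $\vx$ are those in
\[
\Uc_\vx=\{\vx+\vf:\ \|F\|_\infty^2\le8/V,\ \ \vf^*\vG_\vx\vf\le30N\}.
\]
For $\vx'\in\Uc_\vx$ we have $\|\vx'\|^2\le2\|\vx\|^2+16$. By \eqref{eq:tail} we also have, on the unit circle,
\begin{equation}\label{eq:psi}
\psi(X)/17\le\psi(X')\le17\,\psi(X).
\end{equation}

\begin{lem}\label{lem:KL}
If $\vx'\in\Uc_\vx$, then $\KL(p_\vx\|p_{\vx'})\lesssim N(1+\|\vx\|^2)$.
\end{lem}
\begin{proof}
Put $\vf=\vx'-\vx$. The sum of the two divergences between $p_\vx$ and $p_{\vx'}$ equals
\begin{equation}\label{eq:J}
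\big\|\vSig_{\vx'}^{-1/2}(\vSig_{\vx'}-\vSig_\vx)\vSig_\vx^{-1/2}\big\|_F^2,\qquad\text{where}\quad
\vSig_{\vx'}-\vSig_\vx=\vT_\vf\vS\vT_\vx^*+\vT_{\vx'}\vS\vT_\vf^*.
\end{equation}
Split $\vS=\vS_1+\vS_2$, where $\vS_2$ holds the tail taps with $s_l\le1$. Both covariances dominate $\id$, and $\|\vS_2\|_F^2\lesssim NV$. Hence $\vS_2$ contributes to \eqref{eq:J} at most
\[
C\|F\|_\infty^2(\|\vx\|^2+\|\vx'\|^2)\|\vS_2\|_F^2\lesssim N(1+\|\vx\|^2).
\]
The matrix $\vSig_\vx^{-1/2}\vT_\vx\vS_1^{1/2}$ has operator norm at most one, and likewise for $\vx'$. If $\mathbf t_l$ denotes the $l$th column of $\vT_\vf$, it therefore suffices to prove
\begin{equation}\label{eq:cols}
\big\|\vSig_\vx^{-1/2}\vT_\vf\vS_1^{1/2}\big\|_F^2=\sum_{l<N\text{ or }l\in\mathcal S}s_l\,\mathbf t_l^*\vSig_\vx^{-1}\mathbf t_l\lesssim N,
\end{equation}
and the same bound with $\vSig_{\vx'}$. The early taps contribute at most $NV_{\rm e}\|\vf\|^2\le8N$.

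Partition $\mathcal S$ into the sets $I_j=\{l\ge N:2^j<s_l\le2^{j+1}\}$ with $1\le2^j<V$. These are intervals, because the profile is monotone. Let $B$ be the interval of $|I_j|+K$ output samples reached by the taps in $I_j$. Let $\mathbf A$ be the covariance on $B$ obtained by giving these taps the variance $2^j$ and deleting all others. Since this decreases the covariance, $\mathbf t_l^*\vSig_\vx^{-1}\mathbf t_l\le\mathbf t_l^*\mathbf A^{-1}\mathbf t_l$ for $l\in I_j$.

Let $\mathbf A_0$ be the Toeplitz matrix on $B$ with symbol $1+2^j|X|^2$. Only $2K$ further shifts of $\vx$ meet $B$, so $\mathbf A_0-\mathbf A$ is positive semi-definite of rank at most $2K$. Thus $\mathbf A^{-1}-\mathbf A_0^{-1}$ lies between $0$ and $\id$ and has rank at most $2K$. Moreover, the inverse of a compression of a positive operator is dominated by the compression of its inverse. Therefore
\[
\sum_{l\in I_j}\mathbf t_l^*\vSig_\vx^{-1}\mathbf t_l\le|I_j|\int\frac{|F|^2}{1+2^j|X|^2}+2K\|F\|_\infty^2 .
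\]
Multiplying by $2^{j+1}$ and summing over $j$ gives at most $2\int|F|^2\psi(X)+8KV\|F\|_\infty^2\lesssim N$. This proves \eqref{eq:cols}. The argument for $\vSig_{\vx'}$ is the same, followed by \eqref{eq:psi}.
\end{proof}

\subsection{Volume Bound via Vandermonde Matrices}

The determinant of $\vG_\vx$ is large when $X$ is small on parts of the circle. Such packets are rare, and the two effects cancel.

\begin{lem}\label{lem:det}
For $\vx\sim\mathcal{CN}(0,\id/N)$ we have $\E\det\vG_\vx\le(3eNV)^N$.
\end{lem}
\begin{proof}
Let $\psi_0(u)=\psi(u)$ for $|u|\le1$ and $\psi_0(u)=0$ otherwise. Then $\psi\le\psi_0+|\mathcal S|\le\psi_0+2NV$, and
\begin{equation}\label{eq:area}
\frac1\pi\int_\C\psi_0(u)\,d^2u=\sum_{l\in\mathcal S}\log(1+s_l)\le NV .
\end{equation}
Put $\vv_\zeta=(1,\bar\zeta,\dots,\bar\zeta^K)^T$, so that $X(\zeta)=\vv_\zeta^*\vx$. Then $\vG_\vx\preceq3NV\id+\int\psi_0(X(\zeta))\vv_\zeta\vv_\zeta^*$. The Cauchy--Binet formula gives
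\[
\det\vG_\vx\le\sum_{n=0}^N\frac{(3NV)^{N-n}}{n!}\int\!\cdots\!\int\det\boldsymbol\Gamma\ \prod_{j=1}^n\psi_0(X(\zeta_j)),
\]
where $\boldsymbol\Gamma=(\vv_{\zeta_j}^*\vv_{\zeta_k})_{j,k\le n}$ is the Gram matrix of a Vandermonde matrix. For distinct nodes, $(X(\zeta_j))_{j\le n}$ is Gaussian with the invertible covariance $\boldsymbol\Gamma/N$. Its density is at most $N^n/(\pi^n\det\boldsymbol\Gamma)$. By \eqref{eq:area}, the expectation of the integrand is thus at most $N^n(NV)^n$, whatever the nodes. The claim follows from $\sum_nN^n/n!\le e^N$.
\end{proof}

Let $\mu$ be the probability measure whose density with respect to $\mathcal{CN}(0,\id/N)$ is proportional to $\det\vG_\vx$.

\begin{lem}\label{lem:mass}
For every $\vx\in\C^N$ we have $-\log\mu(\Uc_\vx)\le N\log V+CN(1+\|\vx\|^2)$.
\end{lem}
\begin{proof}
Let $\vf\sim\mathcal{CN}(0,\vG_\vx^{-1})$. Then $\E|F(\zeta)|^2\le1/V$ on the circle. \v Sid\'ak's inequality \cite{Sid} states that centered, jointly Gaussian real variables satisfy $\Prob(|Z_j|\le t_j\text{ for all }j)\ge\prod_j\Prob(|Z_j|\le t_j)$. Hence, with probability at least $2^{-16N}$, the real and imaginary parts of $F$ are bounded by $V^{-1/2}$ at all $8N$th roots of unity. Bernstein's inequality $\|F'\|_\infty\le K\|F\|_\infty$ then gives $\|F\|_\infty^2\le8/V$.

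The variable $\vf^*\vG_\vx\vf$ is a sum of $N$ independent standard exponentials, and it exceeds $30N$ with probability at most $2^Ne^{-15N}$. So $\Prob(\vx+\vf\in\Uc_\vx)\ge2^{-17N}$. As the density of $\vf$ is at most $\pi^{-N}\det\vG_\vx$, we obtain $\operatorname{vol}(\Uc_\vx)\det\vG_\vx\ge2^{-17N}\pi^N$. By \eqref{eq:psi} and Lemma~\ref{lem:det}, the Lebesgue density of $\mu$ on $\Uc_\vx$ is at least
\[
(3eNV)^{-N}\,17^{-N}\det\vG_\vx\cdot(N/\pi)^Ne^{-N(2\|\vx\|^2+16)} .
\]
Multiplying by the volume proves the lemma.
\end{proof}

\subsection{Upper Bound on the Rate}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\bar p=\int_{\C^N}p_{\vx'}\,d\mu(\vx')$. Restricting this integral to $\Uc_\vx$ and applying Jensen's inequality gives
\[
\log(p_\vx/\bar p)\le-\log\mu(\Uc_\vx)+Z_\vx ,
\]
where $Z_\vx$ is the $\mu$-average of $\log(p_\vx/p_{\vx'})$ over $\vx'\in\Uc_\vx$. Lemmas~\ref{lem:KL} and \ref{lem:mass} yield $\KL(p_\vx\|\bar p)\le N\log V+CN(1+\|\vx\|^2)$. Since $I(\vx;\vy)\le\E\KL(p_\vx\|\bar p)$, the bound on $\mathsf C$ follows.

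Now let $\|\vx\|\le1$. The negative part of $\log(p_\vx/p_{\vx'})$ has mean at most one under $p_\vx$, so the positive part of $Z_\vx$ has mean $O(N)$. By Markov's inequality there is a threshold $\theta=N\log V+CN$ such that $p_\vx(\vy)\le e^\theta\bar p(\vy)$ with probability at least $3/4$. The decoding regions of a code are disjoint, so its success probability is at most $1/4+e^\theta/M$. For $\epsilon\le1/2$ this forces $M\le4e^\theta$.
\end{proof}

\section{Signal Design via Zero Structure}\label{sec:lower}

\subsection{Balanced Zeros}

As in \cite{MOCZ}, each of $K$ angular sectors carries one zero. In sector $k\in[K]$ we use the coordinate
\[
z_k(a)=\exp\big((2\pi ik-a)/K\big),\qquad a\in\C ,
\]
so that $\Re a$ measures the depth inside the unit disc. A \emph{constellation} is a set $\Ac\subset\{0<\Re a\le4,\ 0<\Im a\le1\}$ whose size $q$ is a power of two. Given a message $\vm\in\Ac^K$, we put successively $a_k=m_k$ if $\sum_{j<k}\Im a_j\le0$, and $a_k=\overline{m_k}$ otherwise. This sign rule, familiar from dc-free line codes, ensures
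\begin{equation}\label{eq:bal}
\Big|\sum_{j\le k}\Im a_j\Big|\le1\qquad(k\in[K]).
\end{equation}
The packet $\vx$ is the coefficient vector of $\prod_k(z-\alpha_k)$ with $\alpha_k=z_k(a_k)$, scaled to unit norm. Because of \eqref{eq:bal}, the other zeros change the size of $X$ in sector $k$ only by a bounded factor.

\begin{lem}[Flatness]\label{lem:flat}
For every message and every $k$,
\[
|X(z_k(a))|\asymp|a-a_k|\qquad(|\Re a|\le7,\ |\Im a|\le\pi).
\]
In particular $\|X\|_\infty\lesssim1$, and by Bernstein's inequality $|X(\zeta)|\lesssim K|\zeta-\alpha_k|$ for $|\zeta|=1$.
\end{lem}

This is a periodic analogue of perturbation results for sine-type functions \cite{LO}. It is proved in Appendix~\ref{app:flat}.

In each sector, the receiver computes from $\vy$ a \emph{score} for every point of $\Ac\cup\overline\Ac$. It orders the symbols $a\in\Ac$ by the smaller of the scores of $a$ and $\bar a$, breaking ties by a fixed rule. Let $r_k$ be the \emph{rank} of $m_k$ in this order. Then $r_k$ is at most the number of points whose score does not exceed that of $a_k$. We will find constellations of size $q\asymp V$ for which these ranks are typically bounded.

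\subsection{Dominant Early Taps}

Let $1/\eta$ be a power of two and $\Ac_\eta=\{3+j\eta+ij'\eta:1\le j,j'\le1/\eta\}$, so that $q=\eta^{-2}$. Put $Y_k=Y\circ z_k$. The score of $a$ is the length $|Y_k(a)/Y_k'(a)|$ of the Newton step, taken to be infinite if $Y_k'(a)=0$. It does not change when $\vy$ is rescaled. Let $\Dc$ be the disc $|a-7/2|<3$.

\begin{lem}\label{lem:newton}
Let $H$ and $W$ be arbitrary polynomials, let $Y=XH+W$, and put
\[
\Delta_k=\Big(1+\sup_\Dc|H\circ z_k|+\eta^{-1}\sup_\Dc|W\circ z_k|\Big)\Big(1+\frac1{|H(\alpha_k)|}\Big).
\]
Then $r_k\lesssim\Delta_k^4$.
\end{lem}
\begin{proof}
Write $\Delta=\Delta_k$. Since $r_k\le\eta^{-2}$, we may assume $\eta\Delta^2\le c_0$ for a small absolute constant $c_0$. Both $W\circ z_k$ and, by Cauchy's estimate, its derivative are $O(\eta\Delta|H(\alpha_k)|)$ at $a_k$. Lemma~\ref{lem:flat} then gives $|Y_k'(a_k)|\gtrsim|H(\alpha_k)|$. So the score of $a_k$ is $O(\eta\Delta)$.

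Lemma~\ref{lem:flat} also gives $\sup_\Dc|Y_k|\lesssim\Delta|H(\alpha_k)|$. The concentric disc $\Dc'$ of radius $3/2$ contains all candidate points with a fixed margin, so $\sup_{\Dc'}|Y_k|\gtrsim|H(\alpha_k)|$ by Cauchy's estimate. Put $n=\log(3\Delta)$. Lemma~\ref{lem:zeros} in Appendix~\ref{app:zeros} provides $O(n)$ points $b_j$ with
\[
|Y_k'(a)/Y_k(a)|\le\sum_j|a-b_j|^{-1}+Cn\qquad(a\in\Dc').
\]
A point with score $O(\eta\Delta)$ has $|Y_k'/Y_k|\ge c/(\eta\Delta)$, and this exceeds $2Cn$ if $c_0$ is small. Such a point lies within $O(n\eta\Delta)$ of some $b_j$. The grid contains only $O(n^3\Delta^2)=O(\Delta^4)$ of these points.
\end{proof}

\begin{lem}\label{lem:early}
Let $V_{\rm e}\ge1$ and choose $\eta$ with $V_{\rm e}/4<\eta^{-2}\le V_{\rm e}$. Then $\E r_k^{1/8}\lesssim1$ for every message and every $k$.
\end{lem}
\begin{proof}
Let $z=z_k(a)$ with $1/4\le\Re a\le7$. Summing over blocks of $N$ taps and using monotonicity, we get $\E|H(z)|^2=\sum_ls_l|z|^{2l}\asymp NV_{\rm e}$. Also $\E|W(z)|^2\lesssim N$. Divide $Y$, $H$ and $W$ by $\sqrt{NV_{\rm e}}$. By the sub-mean value inequality on the disc $|a-7/2|<13/4$, the first factor of $\Delta_k$ has a bounded second moment. The second factor has a bounded mean, since $H(\alpha_k)$ is now a complex Gaussian of variance $\asymp1$. Hence $\E\Delta_k^{1/2}\lesssim1$ by the Cauchy--Schwarz inequality, and Lemma~\ref{lem:newton} applies.
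\end{proof}

\subsection{Dominant Tail}

A long tail lets the receiver measure the autocorrelation of the packet from the second order statistics of $\vy$. A zero close to the circle produces a deep spectral notch and can be located more precisely than a distant one. We therefore use many depths, which accounts for the logarithm in $\kappa$.

Assume that $V_{\rm t}\ge V/3$ and that $V$ exceeds a large absolute constant. For $\delta\in\{1,\frac12,\frac14,\dots\}$ put
\[
\gamma_t=\delta^2s_t,\qquad\Lambda_\delta=\frac1K\sum_{t\ge N}\Big(\frac{\gamma_t}{1+\gamma_t}\Big)^2,\qquad\eta_\delta=\sqrt{\delta/\Lambda_\delta}.
\]
For $s\le V$, the sum of $(\delta^2s/(1+\delta^2s))^2$ over the depths $\delta\ge V^{-1/2}$ is $\asymp\kappa(s)$. By \eqref{eq:tail}, the sum of $\Lambda_\delta$ over these depths is therefore $\asymp V$. Since $\Lambda_\delta$ increases with $\delta$, a fixed fraction of this sum comes from $\delta\ge V^{-1/12}$. Among these depths, those with $\Lambda_\delta<V^{1/2}$ contribute only $O(V^{1/2}\log V)$. So we still have $\sum\Lambda_\delta\asymp V$ over the depths with
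\begin{equation}\label{eq:depths}
\delta\ge V^{-1/12},\qquad\Lambda_\delta\ge V^{1/2}.
\end{equation}
For each of them, take the points of $\eta_\delta(\mathbb Z+i\mathbb Z)$ with $\delta\le\Re a<2\delta$ and $0<\Im a\le1$. As $\delta/\eta_\delta\ge V^{5/24}$, there are $\asymp\delta/\eta_\delta^2=\Lambda_\delta$ such points. Discarding at most half of all points leaves a constellation $\Ac$ of size $q\asymp V$.

Let $a\in\Ac\cup\overline\Ac$ have depth $\delta$, and put $z=z_k(a)$. Extending $\vy$ by zeros, define
\[
u_t=\sum_{n\ge0}z^ny_{t+K+n},\qquad v_t=\sum_{n\ge0}(n+1)z^ny_{t+2K+n},\qquad
Q(a)=\sum_{t\ge N}d_t\,(u_t\overline{v_t}-\nu_t).
\]
Here $d_t=\gamma_t/(1+\gamma_t)^2$, and $\nu_t$ is the known mean of $u_t\overline{v_t}$ when $\vy=\vw$. If $X(z)=0$, then $u_t$ and $v_t$ involve disjoint sets of taps, so $v_t$ acts as an instrumental variable \cite{SS}. The score of $a$ is $|Q(a)|/\sigma_\delta$, where $\sigma_\delta^2=(K/\delta)^5K\Lambda_\delta$.

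\begin{lem}\label{lem:Q}
For every message we have $\E Q(a_k)=0$ and
\[
|\E Q(a)|\gtrsim\sigma_\delta\frac{|a-a_k|}{\eta_\delta},\qquad
\Var Q(a)\lesssim\beta^4\sigma_\delta^2,\qquad\text{where }\ \beta=1+\frac{|a-a_k|}\delta .
\]
\end{lem}
\begin{proof}
\emph{Mean.} Only the taps $l\ge t+K$ occur in $v_t$. The coefficient of such a tap in $u_t$ is $z^{l-t-K}X(z)$. Let $\tilde x_j=\overline{x_{K-j}}$ and $g(j)=\sum_{t\ge N}d_t\gamma_{t+j}$. Then
\begin{equation}\label{eq:mean}
\E Q(a)=\frac{X(z)}{\delta^2}\sum_{n\ge0}(n+1)|z|^{2n}\sum_{j=0}^K\tilde x_jz^j\,g(K+n+j).
\end{equation}
This vanishes for $a=a_k$. We have $g(0)=K\Lambda_\delta$. Since $d_t\le1/(1+\gamma_{t+j})$, telescoping and \eqref{eq:tail} give
\[
0\le g(j)-g(j+1)\le\sum_{t\ge N}\log\frac{1+\gamma_{t+j}}{1+\gamma_{t+j+1}}\le\log V .
\]
The partial sums $P_j=\sum_{j'\le j}\tilde x_{j'}z^{j'}$ are the Taylor coefficients of $\tilde X(z\zeta)/(1-\zeta)$. Parseval's identity on $|\zeta|=e^{-1/K}$ and $\|\tilde X\|_\infty\lesssim1$ show that $\sum_{j<K}|P_j|^2\lesssim K$, and hence $\sum_{j<K}|P_j|\lesssim K$. By summation by parts, the inner sum in \eqref{eq:mean} equals $\tilde X(z)K\Lambda_\delta+O((K+n)\log V)$. As $1-|z|^2\asymp\delta/K$, we get
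\[
\E Q(a)=\frac{X(z)K\Lambda_\delta}{\delta^2(1-|z|^2)^2}\Big(\tilde X(z)+O\Big(\frac{\log V}{\delta\Lambda_\delta}\Big)\Big).
\]
Lemma~\ref{lem:flat} gives $|X(z)|\asymp|a-a_k|$ and $|\tilde X(z)|=|z|^K|X(z_k(-\bar a))|\asymp|\bar a+a_k|\ge\delta$. By \eqref{eq:depths}, the error term is $O(\delta V^{-1/3}\log V)$, so it can be absorbed. Thus $|\E Q(a)|\gtrsim|a-a_k|K^3\Lambda_\delta/\delta^3=\sigma_\delta|a-a_k|/\eta_\delta$.

\emph{Variance.} On the unit circle we have $K|\zeta-z|\gtrsim\delta$. Lemma~\ref{lem:flat} therefore gives
\begin{equation}\label{eq:Xz}
|X(\zeta)|\lesssim K|\zeta-z|+|a-a_k|\lesssim\beta K|\zeta-z| .
\end{equation}
The map $\vh\mapsto(u_t)$ is a filter $\mathbf B$ whose frequency response has modulus $|X(\zeta)|/|\zeta-z|\lesssim\beta K$. Its output at time $t$ uses only inputs at times $\ge t$. Hence $\sum_{t\ge\tau}|(\mathbf B\vh)_t|^2\lesssim(\beta K)^2\sum_{t\ge\tau}|h_t|^2$ for every $\tau\ge0$ and every vector $\vh$. The non-decreasing weight $1/(1+\gamma_t)$ is a non-negative combination of indicators of such half-lines, so
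\[
\sum_{t\ge0}\frac{|(\mathbf B\vh)_t|^2}{1+\gamma_t}\lesssim(\beta K)^2\sum_{t\ge0}\frac{|h_t|^2}{1+\gamma_t}.
\]
We also have $s_t/(1+\gamma_t)\le\delta^{-2}$, and the filter $\vw\mapsto(u_t)$ has norm $O(K/\delta)$. The covariance matrix of $(u_t)_{t\ge N}$ thus satisfies $\mathbf R_u\preceq C(\beta K/\delta)^2\diag(1+\gamma_t)$. Next, monotonicity and \eqref{eq:Xz} give
\[
\E|v_t|^2\le\int\frac{s_t|X(\zeta)|^2+1}{|\zeta-z|^4}\lesssim\beta^2(K/\delta)^3(1+\gamma_t).
\]
With $\mathbf D=\diag(d_t)$, Wick's formula for circular Gaussian vectors yields
\[
\Var Q(a)=\tr(\mathbf D\mathbf R_u\mathbf D\mathbf R_v)\lesssim\beta^4(K/\delta)^5\sum_{t\ge N}d_t^2(1+\gamma_t)^2=\beta^4\sigma_\delta^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:late}
With this constellation and score, $\E r_k^{1/8}\lesssim1$ for every message and every $k$.
\end{lem}
\begin{proof}
For a point $a$ of depth $\delta$, put $\varrho(a)=|a-a_k|/\eta_\delta$. Call $a$ \emph{near} if $|a-a_k|\le\delta/2$, and \emph{far} otherwise. Near points occur at $O(1)$ depths. Fix $\tau\ge1$ and a large absolute constant $C_1$.

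There are $O(\tau^5)$ points with $\varrho<C_1\tau$. Indeed, $O(\tau^2)$ of them are near. If one of them is far, then $\tau\gtrsim V^{5/24}$, and there are only $O(V)$ points in all.

Now let $\varrho(a)\ge C_1\tau$. A polynomial $Z$ of degree two in Gaussian variables satisfies $\E|Z|^8\lesssim(\E|Z|^2)^4$ \cite[Thm.~5.10]{Jan}. By Lemma~\ref{lem:Q}, the score of $a$ is therefore at most $\tau$ with probability $O((\beta^2/\varrho)^8)$. For near points $\beta\le2$, and these probabilities sum to $O(1)$. For far points, \eqref{eq:depths} gives $\beta^2/\varrho\lesssim\eta_\delta/\delta^2\le V^{-1/8}$, and the sum is again $O(1)$.

So the expected number of points with score at most $\tau$ is $O(\tau^5)$. The score of $a_k$ has a bounded second moment. Hence $\Prob(r_k>r)\lesssim\tau^{-2}+\tau^5/r$. The choice $\tau=r^{1/7}$ gives $\Prob(r_k>r)\lesssim r^{-2/7}$.
\end{proof}

\subsection{Lower Bound on the Rate}

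The best scoring symbol may be wrong in a fixed fraction of the sectors, for example because of zeros of the channel. Correcting whole symbols would cost a fixed fraction of $K\log q$. The next lemma, proved in Appendix~\ref{app:code}, uses the ranks to avoid this loss.

\begin{lem}\label{lem:code}
Let $\vm$ be uniform on $\Ac^K$. Suppose that $j_0\ge1$ and numbers $p_j>0$ satisfy
\[
\frac1K\sum_k\E\min\{1,2^{-j}r_k\}\le p_j\quad(j\ge j_0),\qquad\sum_{j\ge j_0}p_j^{1/4}\le\epsilon\le\frac12 .
\]
Then there is a random set of at least $q^K2^{-K(j_0+C)}$ messages, and a decoder using only the $K$ orders, whose error probability averaged over the set is at most $\epsilon$. The construction depends only on $K$, $q$, $j_0$ and $(p_j)$. Sampling the set, encoding and decoding take time polynomial in $K$ and $q$.
\end{lem}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
If $V$ is below an absolute constant, there is nothing to prove. Otherwise $V_{\rm e}\ge V/3$ or $V_{\rm t}\ge V/3$. Lemma~\ref{lem:early} or Lemma~\ref{lem:late} then gives a constellation with $q\asymp V$ and $\E r_k^{1/8}\lesssim1$.

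Let $\vm$ be uniform. The output and the ranks together determine $\vm$. Comparison with the distribution $6/(\pi^2r^2)$ shows that the entropy of $r_k$ is at most $2\E\log r_k+1\lesssim1$. Therefore $I(\vx;\vy)=I(\vm;\vy)\ge K\log q-CK$, which is the bound on $\mathsf C$.

Since $\min\{1,t\}\le t^{1/8}$, Lemma~\ref{lem:code} applies with $p_j=C2^{-j/8}$ and $j_0\lesssim\log(1/\epsilon)$. Some realization of the random set has error probability at most $\epsilon$, and it has the required size. Each of the $2qK$ scores is computed from finite sums of length polynomial in $N$ and $L$.
\end{proof}

\subsection{Universal Stability for Deterministic Channels}

Lemma~\ref{lem:newton} uses no statistical model. It therefore also applies to fixed channels and fixed noise vectors, as considered in \cite{WH}.

\begin{thm}\label{thm:det}
Let $N\ge2$, $\rho\ge1$, $\Phi\ge1$ and $0<\epsilon\le1/2$. There is a random code of unit norm packets, known to both sides, with
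\[
\log M\ge(N-1)\log\rho-CN\Phi^2/\epsilon
\]
and the following property. For every fixed $\vh\in\C^L$ with $L\le N$ and every fixed $\vw\in\C^{K+L}$ such that
\[
\|\vh\|=1,\qquad\int\big|\log|H|\big|^8\le\Phi^8,\qquad\|\vw\|^2\le1/\rho,
\]
the packet is recovered exactly from $\vx*\vh+\vw$ with probability at least $1-\epsilon$ over the code and the message. Encoding and decoding take a number of arithmetic operations polynomial in $N$ and $\rho$.
\end{thm}
\begin{remark}
The channel may vanish on the unit circle, its outer coefficients may be zero, and its autocorrelation is unknown. The pair $(\vh,\vw)$ must not depend on the message. This restriction is necessary: by Lemma~\ref{lem:flat} the packets are themselves admissible channels once $\Phi$ is a large absolute constant, and $\vx*\vx'=\vx'*\vx$.
\end{remark}
\begin{proof}
Use $\Ac_\eta$ with $\rho/4<q=\eta^{-2}\le\rho$, and let $\vm$ be uniform. Put
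\[
A_k=1+\sup_{|a|<10}|H(z_k(a))|+\eta^{-1}\sup_{|a|<10}|W(z_k(a))| .
\]
Both polynomials have degree at most $2K$. The sub-mean value inequality on $|a|<11$ and Parseval's identity on the circles $|z|=e^{t/K}$, $|t|\le11$, thus give $\frac1K\sum_kA_k^2\lesssim1$. Let
\[
n_k=1+\log A_k+\min_{|t|\le\pi}\big|\log|H(z_k(it))|\big| .
\]
The $K$ arcs occurring here tile the unit circle, so $\frac1K\sum_kn_k^8\lesssim\Phi^8$.

Apply Lemma~\ref{lem:zeros} to $(H\circ z_k)/A_k$ on $|a|<10$. It gives $O(n_k)$ points $b_j$, independent of the message, with $\log(1/|H(\alpha_k)|)\le Cn_k+\sum_j\log^+(1/|a_k-b_j|)$. Lemma~\ref{lem:newton} and $r_k\le q$ now imply
\[
\log r_k\lesssim n_k+\sum_j\min\Big\{\log q,\ \log^+\frac1{|a_k-b_j|}\Big\}.
\]
The point $a_k$ takes each value with probability at most $\eta^2$. Hence $\Prob(|a_k-b_j|\le t)\lesssim t^2+\eta^2$, and each summand has a bounded eighth moment. By Minkowski's inequality, $\frac1K\sum_k\E(\log r_k)^8\lesssim\Phi^8$. Since $\E\min\{1,2^{-j}r_k\}\le\Prob(r_k\ge2^{j/2})+2^{-j/2}$, Lemma~\ref{lem:code} applies with $p_j=C(\Phi/j)^8$ and $j_0\lesssim\Phi^2/\epsilon$. These parameters do not depend on $\vh$ or $\vw$.
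\end{proof}

\section{Conclusion}

The quantity $V$ in \eqref{eq:V} takes the place of $1+\mathrm{SNR}$ when a packet is sent through an unknown multipath channel. Up to one symbol and a constant per symbol, no signal design carries more information than balanced modulation on zeros. If the early taps dominate, the zeros are read from the received polynomial. If the tail dominates, they are read from its correlations. In both cases an outer code absorbs the badly conditioned zeros, so that no uniform zero separation from the channel is needed.

We have not optimized the absolute constant, and the theorem is uninformative while $V$ stays bounded. Rates are counted per packet, which occupies $N+L-1$ output samples. Profiles with several separated clusters, and receivers with several antennas, remain open.

\begin{thebibliography}{99}
\bibitem{XLTK} G.~Xu, H.~Liu, L.~Tong, and T.~Kailath, ``A least-squares approach to blind channel identification,'' \emph{IEEE Trans. Signal Process.}, vol.~43, 1995.
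\bibitem{ARR} A.~Ahmed, B.~Recht, and J.~Romberg, ``Blind deconvolution using convex programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{JH} K.~Jaganathan and B.~Hassibi, ``Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{WJPH} P.~Walk, P.~Jung, G.~E. Pfander, and B.~Hassibi, ``Blind deconvolution with additional autocorrelations via convex programs,'' arXiv:1701.04890, 2017.
\bibitem{WH} P.~Walk and B.~Hassibi, ``Stable blind deconvolution over the reals from additional autocorrelations,'' arXiv:1710.07879, 2017.
\bibitem{MOCZ} P.~Walk, P.~Jung, and B.~Hassibi, ``MOCZ for blind short-packet communication: Basic principles,'' \emph{IEEE Trans. Wireless Commun.}, vol.~18, 2019.
\bibitem{CB} A.~Corbett and E.~Bedeer, ``Index modulation for modulation on conjugate-reciprocal zeros (IM-MOCZ),'' arXiv:2603.00303, 2026.
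\bibitem{HOZA} H.~A. Hamidouche, R.~Ouzane, S.~E. Zegrar, and H.~Arslan, ``Synchronization-oriented multi-radius BMOCZ for non-coherent short-packet communications,'' arXiv:2610.35177, 2026.
\bibitem{MH} T.~L. Marzetta and B.~M. Hochwald, ``Capacity of a mobile multiple-antenna communication link in Rayleigh flat fading,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{ZT} L.~Zheng and D.~N.~C. Tse, ``Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{VHHK} H.~Vikalo, B.~Hassibi, B.~Hochwald, and T.~Kailath, ``On the capacity of frequency-selective channels in training-based transmission schemes,'' \emph{IEEE Trans. Signal Process.}, vol.~52, 2004.
\bibitem{LV} Y.~Liang and V.~V. Veeravalli, ``Capacity of noncoherent time-selective Rayleigh-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
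\bibitem{TT} I.~E. Telatar and D.~N.~C. Tse, ``Capacity and mutual information of wideband multipath fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.
\bibitem{MG} M.~M\'edard and R.~G. Gallager, ``Bandwidth scaling for fading multipath channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{LM} A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{ClB} B.~S. Clarke and A.~R. Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,'' \emph{J. Statist. Plann. Inference}, vol.~41, 1994.
\bibitem{Sid} Z.~\v Sid\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, 1967.
\bibitem{LO} B.~Ya. Levin and I.~V. Ostrovskii, ``On small perturbations of the set of zeros of functions of sine type,'' \emph{Math. USSR-Izv.}, vol.~14, 1980.
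\bibitem{SS} T.~S\"oderstr\"om and P.~Stoica, \emph{Instrumental Variable Methods for System Identification}. Springer, 1983.
\bibitem{Jan} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\bibitem{Wy} A.~D. Wyner, ``Recent results in the Shannon theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{IH} H.~Imai and S.~Hirakawa, ``A new multilevel coding method using error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, 1977.
\bibitem{Fo} G.~D. Forney, \emph{Concatenated Codes}. MIT Press, 1966.
\end{thebibliography}

\appendices

\section{Flatness of Balanced Packets}\label{app:flat}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $X_0(z)=\prod_j(z-\alpha_j)$. We compare it with $z^K-1=\prod_j(z-z_j(0))$. With indices taken modulo $K$,
\[
\frac{|X_0(z_k(a))|}{|e^{-a}-1|}=\prod_{j\in[K]}e^{-\Re a_j/(2K)}\ \prod_{n\in[K]}\left|\frac{\sinh\big((a-a_{k+n}+2\pi in)/(2K)\big)}{\sinh\big((a+2\pi in)/(2K)\big)}\right| .
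\]
The first product lies in $[e^{-2},1]$. In the stated range of $a$, the factor $n=0$ is $\asymp|a-a_k|/|a|$, and $|e^{-a}-1|\asymp|a|$.

Let $1\le n<K$ and $n_*=\min\{n,K-n\}$. On the strip $|\Im b|\le\pi+1$, the function $\log\sinh((b+2\pi in)/(2K))$ has second derivative $O(n_*^{-2})$. Its first derivative at $b=0$ is $-\frac i{2K}\cot(\pi n/K)$. Hence the logarithm of the $n$th factor is
\[
-\frac{\cot(\pi n/K)}{2K}\,\Im a_{k+n}+O(n_*^{-2}).
\]
The error terms sum to $O(1)$. The coefficients $\cot(\pi n/K)/(2K)$ are monotone in $n$ and bounded by one. By \eqref{eq:bal}, the sum of $\Im a_j$ over any cyclic interval is at most three in modulus. Summation by parts shows that the main terms also sum to $O(1)$.

Thus $|X_0(z_k(a))|\asymp|a-a_k|$, where the case $a=0$ follows by continuity. Integrating over the $K$ arcs $a\in i[-\pi,\pi]$ gives $\int|X_0|^2\asymp1$. So the normalization changes only the constants.
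\end{proof}

\section{Zeros of Bounded Holomorphic Functions}\label{app:zeros}

The following estimate is classical. We use it only for the radii $3$ and $10$.

\begin{lem}\label{lem:zeros}
Let $f$ be holomorphic with $|f|\le1$ on a disc of fixed radius, and let $\Dc'$ be the closed concentric disc of half that radius. Suppose that $\max_{\Dc'}|f|\ge e^{-n}$ with $n\ge1$. Then there are $O(n)$ points $b_j$ such that, on $\Dc'$,
\[
\Big|\frac{f'(a)}{f(a)}\Big|\le\sum_j\frac1{|a-b_j|}+Cn,\qquad\log\frac1{|f(a)|}\le\sum_j\log^+\frac1{|a-b_j|}+Cn .
\]
\end{lem}
\begin{proof}
Rescale to the unit disc. Let $b_j$ be the zeros of $f$ in $|a|<3/4$, with multiplicity, and let $B$ be their Blaschke product. Then $|f/B|\le1$. Choose $|a_0|\le1/2$ with $|f(a_0)|\ge e^{-n}$. Each factor of $B$ has modulus at most $10/11$ at $a_0$, so there are $O(n)$ factors. The function $-\log|f/B|$ is non-negative and harmonic in $|a|<3/4$, and it is at most $n$ at $a_0$. By Harnack's inequality, this function and its gradient are $O(n)$ on $|a|\le1/2$. Adding the contribution of $B$ gives both bounds.
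\end{proof}

\section{Outer Code}\label{app:code}

We combine syndrome binning \cite{Wy} with multistage decoding \cite{IH}.

For every $0<p\le1$ there is a linear map on $\mathbb F_2^K$ with $O(Kp^{1/3})$ output bits, the \emph{syndrome}, from which every vector of weight at most $pK$ can be recovered in polynomial time. For $p\ge1/100$ take the identity. Otherwise concatenate as in \cite{Fo}. Cut the vector into blocks of length $\ell=\lceil\log_2(K+1)\rceil$. On each block use a Varshamov code correcting $\lfloor\sqrt p\,\ell\rfloor$ errors, constructed and decoded by exhaustive search. This takes $O(K\sqrt p\log(1/p))$ checks in total, and none if $\sqrt p\,\ell<1$. At most $\lfloor\sqrt pK/\ell\rfloor$ blocks contain more errors. A Reed--Solomon code over $\mathbb F_{2^\ell}$ corrects these blocks with at most $2\sqrt pK$ further bits.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Identify $\Ac$ with $\mathbb F_2^b$, where $q=2^b$. If $j_0\ge b$, a single message suffices. Otherwise let $J$ be the first $j\ge j_0$ with $Kp_j^{3/4}<1$. The summability assumption gives $J\le j_0+K^{1/3}$.

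Draw independent uniform linear forms $\phi_{k,j}\colon\mathbb F_2^b\to\mathbb F_2$ for $k\in[K]$ and $j\in[J]$. Call $(\phi_{k,j}(m_k))_{k\in[K]}$ the $j$th \emph{layer} of $\vm$. Let $\Theta(\vm)$ consist of the complete layers $j<j_0$ and, for $j_0\le j<J$, of the syndrome of layer $j$ with parameter $p=p_j^{3/4}$. The map $\Theta$ is linear and has at most $Kj_0+CK\sum_jp_j^{1/4}\le K(j_0+C)$ output bits.

Draw an independent uniform $\vm^0$, and take the set of messages $\{\vm:\Theta(\vm)=\Theta(\vm^0)\}$. It has the required size and can be parameterized by Gaussian elimination. A uniform element $\vm$ of this random set is uniform on $\Ac^K$ and independent of the forms. The decoder knows $\Theta(\vm)$.

Let $\hat m_k^{(j)}$ be the first symbol in the $k$th order that agrees with $m_k$ in the layers $0,\dots,j-1$. Given $\vm$ and $\vy$, a union bound shows that $\hat m_k^{(j)}\ne m_k$ with probability at most $\min\{1,2^{-j}r_k\}$. By Markov's inequality, more than $Kp_j^{3/4}$ of these $K$ guesses are wrong with probability at most $p_j^{1/4}$. With probability at least $1-\epsilon$, this happens for none of the indices $j_0\le j\le J$.

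On that event the decoder proceeds by induction from $j=j_0$. Knowing the layers below $j$, it forms the guesses $\hat m_k^{(j)}$. If $j<J$, it computes their $j$th layer and corrects it by means of the syndrome. At stage $J$ fewer than one guess is wrong, so the guesses equal $\vm$.
\end{proof}

\end{document}
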